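# The First Hills and the Logarithmic Speed Limit of Well-Tempered Metadynamics

Claude

*Autonomous unpublished manuscript*

The end state of well-tempered metadynamics does not depend on where the first hills fell. This Letter asks how long the bias takes to forget them. The collective variable space is compact, and the sampler obeys kernel bounds that hold for overdamped Langevin dynamics on a compact manifold. For every continuous hill function with positive mean and infinite rank, the uniform error $\varepsilon_n$ of the bias after $n$ hills satisfies $\sum_n\varepsilon_n/n=\infty$ almost surely. No such hill function gives power-law convergence on any landscape, even when the run starts from the exact answer. For Gaussian and Matérn hills on smooth periodic landscapes, and on runs whose driving bias stays bounded, the random error is traced to scars left by the first $(\ln\ln n)^2$ hills. With Matérn hills and no initial bias, the point of largest error then converges to the center of the very first hill. With Gaussian hills in one dimension, the deviation from the limiting differential equation has an exact upper envelope proportional to $\ln\ln\ln\ln n/\ln n$, with a constant set by the temperature and the tempering parameter alone.

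---

Metadynamics [1–3] computes a free energy surface by piling repulsive hills onto the visited values of a few collective variables (CVs). In its well-tempered form (WTMetaD) the hills shrink as the pile grows, and the free energy is read from the accumulated bias. The tallest hills are therefore placed when the least is known about the system, and whatever damage they do must be repaired by ever smaller ones.

Dama, Parrinello, and Voth [4] argued that the repair is eventually complete. Assuming that the bias, less its mean, stays in a compact set, they reduced WTMetaD to an ordinary differential equation (ODE) whose end state carries no mollification artifact. They gave no rate. Fort *et al.* [5] proved convergence for discrete CVs. Badanin and Rogacheva [6] proved that the ODE converges for Gaussian hills on a circle and fails to on an interval. As for speed, the original simulations [2] showed errors falling like $n^{-1/2}$, and a narrow-hill expansion of the ODE [7] suggested that finite-width effects decay polynomially on scales above the hill width. Dickson [8] argued heuristically that features of the landscape finer than a hill are learned very slowly. Fourier analysis of the error goes back to Bussi *et al.* [9] for untempered metadynamics. Related spectral effects appear in mean-square bounds for online kernel learning [10] and in worst-case logarithmic bounds for deterministic kernel flows [11].

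These works do not determine the late-time error of an actual run, or say whether a better hill shape or an easier landscape would make it decay like a power of $n$. This Letter gives four results on these questions. Results I–III concern Gaussian and Matérn hills on smooth periodic landscapes and identify the random error on runs with bounded driving bias. Result IV is a lower bound for general hills of infinite rank, with no assumption of boundedness, symmetry, or positive definiteness. Hills are deposited in discrete time throughout, and the CV dynamics need not be Markovian. The argument sets up a clock and a noise estimate, treats the periodic example, turns to general hills, and ends with the proof of the noise estimate.

Let the CV space $S$ be a compact metric space with a probability measure $ds$ of full support. Starting from a nonrandom continuous bias $V_0$, WTMetaD iterates

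$$V_n=V_{n-1}+h_nG(\cdot,s_n),\qquad h_n=h\,e^{-V_{n-1}(s_n)/\Delta T}.\tag{1}$$

Here $h,\Delta T>0$, and the hill function $G$ is continuous with $\bar G(s')=\int G(s,s')\,ds>0$. The center $s_n=\xi(x_n)$ is the CV value of a system state $x_n$. Under the unbiased equilibrium law $\Pi$ at temperature $T$, the CV has density proportional to $e^{-F/T}$, with $F$ continuous. Given the history $\mathcal F_{n-1}$, the state $x_n$ has law $p_{V_{n-1}}(x_{n-1},y)\Pi(dy)$, where the kernel $p_V$ preserves $e^{-V\circ\xi/T}\Pi$.

Write $\operatorname{osc}=\sup-\inf$. The assumption on the sampler is that for every $R$ there is a $C_R$ such that

$$C_R^{-1}\le p_V\le C_R,\qquad |p_{V'}-p_V|\le C_R\,a,\tag{2}$$

whenever $V$ and $V'=V+aG(\cdot,s)$, $a\ge0$, consist of $V_0$ plus finitely many hills and have oscillation at most $R$. It is verified for overdamped Langevin dynamics near the end of the Letter.

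Following Ref. [4], split the bias into its level $\bar V_n=\int V_n\,ds$ and the driving bias $\tilde V_n=V_n-\bar V_n$. Let $B$ be the event that $\sup_n\|\tilde V_n\|_\infty<\infty$. Fix $R$ and let $\zeta$ be the first $n$ with $\operatorname{osc}V_n>R$. To prove a statement on $B$ it suffices to prove it on $\{\zeta=\infty\}$ for each integer $R$. Constants $C,c>0$ may depend on $R$ and the model, and in pathwise estimates on the run. The symbol $\asymp$ denotes equality up to such factors.

Until time $\zeta$, each hill raises $e^{\bar V_n/\Delta T}$ by an amount $\asymp h$. Thus, as in Ref. [4],

$$e^{\bar V_n/\Delta T}\asymp1+hn,\qquad h_n\asymp b_n:=\frac h{1+hn}\qquad(1\le n\le\zeta).\tag{3}$$

By Eq. (2), the conditional density of $s_n$ is also $\asymp1$ for $n\le\zeta$. The clock used below is the total height $\tau_n=\sum_{i\le n}h_i$.

Put $\alpha=1/T+1/\Delta T$. Let $q[V]\propto e^{-F/T-\alpha V}$ be the tempering-reweighted probability density, and let $q_n=q[V_n]$. The noise of hill $j$, tested against a function $f$, is

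$$\eta_j(f)=h_j\Big[f(s_j)-\int fq_{j-1}\,ds\Big]\mathbf 1_{j\le\zeta}.\tag{4}$$

The following estimate is proved last. If $f_j$ are nonrandom bounded functions with $\|f_j\|_1\le1$ and $\sum_j\|f_{j+1}-f_j\|_1\le1$, there are martingale differences $D_j$ such that, for all $n>m\ge0$,

$$\Big|\sum_{j=m+1}^n[\eta_j(f_j)-D_j]\Big|\le Cb_m,\qquad |D_j|\le Cb_j\big(1+|f_j(s_j)|\big)\mathbf 1_{j\le\zeta}.\tag{5}$$

The constants in Eqs. (3) and (5) are nonrandom, independent of the $f_j$, and uniform for $h\le1$. Since $\sum_{j>m}b_j^2\le b_m$, the series $\sum_j\eta_j(f)$ converges almost surely for each bounded $f$. The standard martingale theorems used below can be found in Ref. [12].

As the guiding example, take $S=(\mathbb R/2\pi\mathbb Z)^d$, infinitely differentiable $F$ and $V_0$, and $G(s,s')=\sum_{k\in\mathbb Z^d}\lambda_ke^{ik\cdot(s-s')}$ with

$$\lambda_k=e^{-\sigma^2|k|^2/2}\qquad\text{or}\qquad\lambda_k=(1+\sigma^2|k|^2)^{-\nu/2},\quad\nu>d.\tag{6}$$

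These are periodized Gaussian and Matérn hills of width $\sigma$. Here $\tau_n=\bar V_n-\bar V_0$, so $\tau_n=\Delta T\ln n+O(1)$ on $B$.

Let $\mathcal G$ multiply the $k$th Fourier coefficient by $\lambda_k$ for $k\ne0$ and remove the mean. In the present clock, the ODE of Ref. [4] and its end state are

$$\dot v=\mathcal Gq[v],\qquad V_*=-\frac{F-\int F\,ds}{\alpha T}.\tag{7}$$

Solutions exist for all time because $\|q[V]-q[V']\|_1\le2\alpha\|V-V'\|_\infty$. For Matérn hills take the reference solution $v\equiv V_*$. For Gaussian hills take the solution with $v(0)=\tilde V_0$; if $V_0-V_*$ is a trigonometric polynomial, $v\equiv V_*$ is also allowed. In every case $\tilde V_0-v(0)=\mathcal G\rho$ with $\rho$ smooth.

A unit hill that has relaxed for a time $t$ under the linearized ODE leaves a *scar* $K_t$. The scar and the envelope of its height are

$$K_t(s)=\sum_{k\ne0}\lambda_ke^{-\alpha\lambda_kt}e^{ik\cdot s},\qquad\kappa(t)=\max_{0\le a\le1}aK_{at}(0).\tag{8}$$

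Note that $\kappa(t)\ge K_t(0)$, that $\kappa$ is nonincreasing, and that $t\kappa(t)$ is nondecreasing.

**Result I.** *In the periodic example, under Eq. (2), let $m_n=\lceil(\ln\ln n)^2\rceil$. Almost surely on $B$,*

$$\Big\|\tilde V_n-v(\tau_n)-\sum_{i\le m_n}h_iK_{\tau_n}(\cdot-s_i)\Big\|_\infty=o\big(\kappa(\tau_n)\big).\tag{9}$$

*Moreover, $\mathbb P(B)\ge1-C\sqrt h$ for $h\le1$.*

The proof uses two norms. The first is $\|f\|_A=\sum_k|\hat f_k|$, which is submultiplicative. The second, for functions of mean zero, is $\|f\|_H^2=\sum_{k\ne0}|\hat f_k|^2/\lambda_k$. It satisfies $\langle f,\mathcal Gu\rangle_H=\int fu$ and $\|\mathcal Gu\|_H\le C\|u\|_1$. Splitting the Fourier series at a radius and optimizing the radius gives, for some $\theta\in(0,1)$,

$$\|f\|_\infty\le\|f\|_A\le C\|f\|_2^\theta\|f\|_H^{1-\theta}\le C\|f\|_H.\tag{10}$$

Call a function of $t$ *negligible* if it is $O((\ln t)^{-a})$ for every $a$.

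The first step is to show that $u=v-V_*$ has negligible $\sum_k|k||\hat u_k(t)|$. Only Gaussian hills need an argument. The functional $\Omega(u)=\alpha^{-1}\ln\int e^{-\alpha u}$ is convex, has derivative $-q[V_*+u]$, and decreases along Eq. (7). For $u$ of mean zero,

$$e^{\alpha\Omega(u)}-1=\int(e^{-\alpha u}-1+\alpha u)\ge\frac{\alpha^2}2\int\min(u,0)^2\ge\frac{\alpha^2}8\|u\|_1^2.$$

Fix $t$, and let $z$ be the part of $u(0)$ in the modes with $\lambda_k<t^{-1/2}$. Smoothness makes $\sum|k||\hat z_k|$ negligible, while $\|u(0)-z\|_H^2\le C\sqrt t$. By convexity, the time derivative of $\frac12\|u-z\|_H^2$ is $\int q[v](u-z)\le\Omega(z)-\Omega(u)$. Integrating this standard gradient-flow inequality gives

$$\frac{\|u(t)-z\|_H^2}{2t}+\Omega(u(t))\le Ct^{-1/2}+\|z\|_A.\tag{11}$$

Hence $\|u(t)\|_1$ is negligible. The modes with $\lambda_k\ge t^{-4}$ contribute at most $C(\ln t)^{(d+1)/2}\|u(t)\|_1$ to $\sum|k||\hat u_k|$. By Eq. (11) and Cauchy–Schwarz, the others contribute at most $\sum|k||\hat z_k|+Ct^{-1/2}$. This completes the first step.

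The second step moves all of the noise into the initial condition. Let $Z_k^m=\sum_{j>m}\eta_j(e^{-ik\cdot s})$. Equation (5) and Azuma's inequality give $\mathbb P(|Z_k^m|>C(b_m+a\sqrt{b_m}))\le4e^{-a^2}$. Take $a^2=(d+2)\ln(2+|k|+m)$ and apply Borel–Cantelli over pairs $(k,m)$. Almost surely,

$$|Z_k^m|\le C\sqrt{\frac{\ln(2+|k|+m)}{1+m}}\qquad\text{for all }k,m.\tag{12}$$

The future noise $N_m=\sum_{k\ne0}\lambda_kZ_k^me^{ik\cdot s}$ therefore has $\|N_m\|_H=O(m^{-1/3})$.

For $n<\zeta$, the next hill changes $\tilde V_n+N_n$ by exactly $h_{n+1}\mathcal Gq_n$. Let $Y(t)$ interpolate linearly between the values $Y(\tau_n)=\tilde V_n+N_n$. For $\tau_n<t<\tau_{n+1}$,

$$\dot Y=\mathcal Gq_n,\qquad\|Y(t)-\tilde V_n\|_H\le\|N_n\|_H+Cb_n.\tag{13}$$

On $\{\zeta=\infty\}$ the last bound is $O(e^{-ct})$. The difference $w=Y-v$ starts at $\mathcal G\rho+N_0$ and obeys

$$\frac12\frac d{dt}\|w\|_H^2=-\alpha\int_0^1\operatorname{Var}_{q[v+aw]}(w)\,da+\int w\,(q_n-q[Y]).\tag{14}$$

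This identity already bounds $\mathbb P(B)$. Drop the variance term and use the Lipschitz bound on $q$. For $n\le\zeta$,

$$\|\tilde V_n-v(\tau_n)\|_H\le\|\mathcal G\rho\|_H+2\sup_m\|N_m\|_H+C\sum_mb_m(\|N_m\|_H+b_m),$$

with $C$ nonrandom. Equation (5) and Doob's inequality, applied to each mode, give $\mathbb E\sup_{m'\ge m}\|N_{m'}\|_H^2\le Cb_m$. Since $\sum_mb_m^{3/2}\le3\sqrt h$, the last two terms have expectation at most $C\sqrt h$. Because $v$ is bounded, $R$ can be chosen independently of $h$ so that $\zeta=\infty$ whenever those terms total at most 1. Markov's inequality gives the stated bound.

From here on let $\zeta=\infty$. The third step is to show that

$$\delta(t)=\|Y(t)-V_*\|_A+\|v(t)-V_*\|_A+(1+t)^{-1}$$

is negligible. The right side of Eq. (14) is at most $-c\|w\|_2^2+Ce^{-ct}$. Thus $\|w\|_H$ is bounded and $\int_0^\infty\|w\|_2^2\,dt<\infty$, so some $t'\in[t/2,t]$ has $\|w(t')\|_2^2\le C/t$. By Eq. (13),

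$$\frac d{dt}\Omega(Y-V_*)=-\int q[Y]\,\mathcal Gq_n\le Ce^{-ct}.$$

Also $\Omega(u)\asymp\|u\|_2^2$ for uniformly bounded $u$ of mean zero. Integrating from $t'$ to $t$ shows that $\|Y(t)-V_*\|_2$ is negligible. So is $\|w(t)\|_2$, and Eq. (10) then gives the claim.

The fourth step removes the nonlinearity. Write $\dot w=-\alpha\mathcal Gw+\mathcal Gr$ with $r=q_n-q[v]+\alpha w$. In the $A$ norm, the map $u\mapsto e^{-\alpha u}/\int e^{-\alpha u}$ has bounded second derivative on bounded sets of real functions. Its derivative at zero is $-\alpha$ on functions of mean zero. Together with Eq. (13), this gives $\|r\|_A\le C\delta\,(\|w\|_A+\kappa)$. Variation of constants yields

$$w(t)=K_t*\rho+\sum_{k\ne0}\lambda_ke^{-\alpha\lambda_kt}Z_k^0e^{ik\cdot s}+\int_0^tK_{t-t'}*r(t')\,dt'.\tag{15}$$

We have $\|K_t*f\|_A\le C\|f\|_A/(1+t)$. For fixed $f$, dominated convergence improves this to $o(1/t)$, so the first term is $o(\kappa)$.

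For a large fixed $L$, the sum of $\lambda_ke^{-\alpha\lambda_kt}\ln(2+|k|)$ outside the window

$$(\ln t)^{1/3}\le|k|\le t^L\tag{16}$$

is $O(t^{-2})$. By Eq. (12), the second term of Eq. (15) thus has $A$ norm $O(\beta)$, where $\beta(t)=\kappa(t)\ln(2+t)$.

Put $M(t)=1+\sup_{t'\le t}\|w(t')\|_A/\beta(t')$. Split the integral in Eq. (15) at $t/2$, and use $\kappa(t')\le Ct\kappa(t)/(1+t')$. For large $t$, the part of the integral over $t'\ge t_0$ has norm at most

$$CM(t)\kappa(t)\Big[\int_{t_0}^\infty\frac{\delta(t')\ln(2+t')}{1+t'}\,dt'+(\ln t)^2\sup_{t'\ge t/2}\delta(t')\Big].\tag{17}$$

With $t_0=0$ this is $M(t)\,o(\beta(t))$. Hence $M(t)\le C+M(t)/2$, and $M$ is bounded. The bracket can now be made as small as desired by taking $t_0$ and then $t$ large. The part of the integral over $[0,t_0]$ is $o(1/t)$ by dominated convergence. Therefore

$$\Big\|w(t)-\sum_{k\ne0}\lambda_ke^{-\alpha\lambda_kt}Z_k^0e^{ik\cdot s}\Big\|_A=o(\kappa(t)).\tag{18}$$

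The last step identifies $Z_k^0$ with the early hills. The first step and the bounds on $\|w\|_H$ and $\|N_n\|_H$ show that $\sum_k|k||\hat f_k|^2$ is bounded for $f=\tilde V_n-V_*$. Translating $f$ by $y$ therefore changes it by $O(|y|^{1/2})$ in $L^2$, and the same holds for $q_n\propto e^{-\alpha f}$. Taking $y=\pi k/|k|^2$ bounds the $k$th Fourier coefficient of $q_n$ by $C|k|^{-1/2}$. By Eq. (4),

$$Z_k^0=\sum_{j\le m}h_je^{-ik\cdot s_j}+O(\tau_m|k|^{-1/2})+Z_k^m.\tag{19}$$

Take $t=\tau_n$ and $m=m_n\sim(\ln t)^2$, so that $\tau_m=O(\ln\ln t)$. The last two terms tend to zero uniformly in the window (16), by Eq. (12). The modes outside the window contribute $O(\tau_mt^{-2})$. Equation (9) follows from Eqs. (13) and (18), which proves Result I.

For Matérn hills the scars narrow as they fade, so each can be seen separately. Let $\ell_n=\alpha\Delta T\ln n$ and

$$\Psi(y)=\sigma^{-d}\int_{\mathbb R^d}|z|^{-\nu}e^{-|z|^{-\nu}}\cos(z\cdot y)\,dz.$$

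**Result II.** *For Matérn hills in the setting of Result I, almost surely on $B$, for every $i\ge1$ and $y\in\mathbb R^d$,*

$$\ell_n^{1-d/\nu}\,(\tilde V_n-V_*)\big(s_i+\sigma\ell_n^{-1/\nu}y\big)\longrightarrow h_i\Psi(y).\tag{20}$$

*If also $V_0=0$, then $\|\tilde V_n-V_*\|_\infty\sim h\Psi(0)\,\ell_n^{d/\nu-1}$, and every sequence of maximizers of $|\tilde V_n-V_*|$ converges to $s_1$.*

To see this, put $z=\sigma\ell_n^{-1/\nu}k$ in Eq. (8). Since $\alpha\tau_n\sim\ell_n$, the quantity $\ell_n^{1-d/\nu}K_{\tau_n}(\sigma\ell_n^{-1/\nu}y)$ is a Riemann sum converging to $\Psi(y)$. In particular $\kappa(t)\asymp t^{d/\nu-1}$.

Neighboring Fourier coefficients of $K_t$ differ by at most $C(1+|k|)^{-\nu-1}e^{-ct(1+|k|)^{-\nu}}$. One summation by parts gives

$$|K_t(s)|\le C\kappa(t)\,t^{-1/\nu}/|s|,$$

where $|s|$ is distance on the torus. The probability that $j\le\zeta$ and $s_j$ falls within $j^{-3}$ of an earlier center is $O(j^{-2})$. The centers are also almost surely distinct, so for all $m$ the first $m$ of them are separated by $cm^{-3}$. At any point, all the scars in Eq. (9) except the nearest one thus total $O(\tau_{m_n}m_n^3\tau_n^{-1/\nu}\kappa)=o(\kappa)$. This proves Eq. (20).

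A Matérn hill is a mixture of periodized Gaussians and so is strictly positive. If $V_0=0$, then $h_i<h_1=h$ for $i\ge2$, and $h_i\to0$. The first scar is therefore taller than all others by a fixed factor. Since it is $o(\kappa)$ away from $s_1$, the remaining claims follow.

For Gaussian hills on a circle the scars do not narrow. They interfere, and the largest errors occur when many early hills happen to be in phase.

**Result III.** *For Gaussian hills with $d=1$ in the setting of Result I, almost surely on $B$,*

$$\limsup_{n\to\infty}\frac{\ln n}{\ln\ln\ln\ln n}\,\|\tilde V_n-v(\tau_n)\|_\infty=\frac2{e\alpha}=\frac2e\,\frac{T\,\Delta T}{T+\Delta T}.\tag{21}$$

*If $V_0-V_*$ is a trigonometric polynomial, this holds with $V_*$ in place of $v(\tau_n)$.*

Put $a_j=\alpha\lambda_jt$, and let $k=k(t)\ge1$ minimize $|\ln a_k|$. Then $k\sim\sqrt{2\ln t}/\sigma$. Every other $j\ge1$ has $|\ln a_j|\ge\sigma^2(j+k)/4$, and $ae^{-a}\le e^{-|\ln a|}$. Hence $\kappa(t)\asymp1/t$, and Eqs. (12) and (18) give

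$$\alpha t\,\|w(t)\|_\infty=2a_ke^{-a_k}|Z_k^0|+o(1).$$

The factor $a_ke^{-a_k}$ is at most $1/e$. Since $h_n\to0$, each large $k$ attains $1/e-o(1)$ at some time $t=\tau_n$. Moreover $\tau_n\sim\Delta T\ln n$ and $\ln\ln k(\tau_n)\sim\ln\ln\ln\ln n$. It remains to prove

$$\limsup_{k\to\infty}|Z_k^0|/\ln\ln k=\Delta T.\tag{22}$$

The upper bound follows from Eqs. (12) and (19) with $m=\lceil\ln k\rceil$, which give $|Z_k^0|\le\tau_m+O(1)$.

The lower bound is a quantitative form of the Bohr–Jessen proof of Kronecker's theorem [13]. Fix an integer $J\ge2$. There are at most $(2J+1)^j$ integer vectors $(l_1,\dots,l_j)$ with all $|l_i|\le J$ and $l_j\ne0$. For each of them, conditioning on $\mathcal F_{j-1}$ shows that $\sum l_is_i$ has a bounded density modulo $2\pi$ on $\{j\le\zeta\}$. By Borel–Cantelli, almost surely every such sum with $j\le m$ lies at least $c(4J+2)^{-m}$ from $2\pi\mathbb Z$, for all $m$.

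Set $Q=[2J(4J+2)]^m$. The average of $\exp(ik\sum l_is_i)$ over $Q<k\le2Q$ is then $O((2J)^{-m})$. Let $\Phi(y)=\sum_{|l|<J}(1-|l|/J)e^{ily}\ge0$ be the Fejér kernel, and put $W_k=\prod_{i\le m}\Phi(ks_i)$. The coefficients of this product sum to $J^m$. On the same range of $k$, the average of $W_k$ is therefore $1+O(2^{-m})$, and that of $W_k\cos ks_i$ is $1-1/J+O(2^{-m})$. Some $k$ in the range must satisfy

$$\sum_{i\le m}h_i\cos ks_i\ge(1-1/J-o(1))\,\tau_m.$$

For this $k$ we have $\ln k\asymp m$, so $Z_k^m=O(1)$ and $\tau_m=\Delta T\ln\ln k+O(1)$. Using Eq. (19) and letting $J\to\infty$ proves Eq. (22).

With the periodic example settled, one may ask whether some other hill shape heals faster. Return to the general setting of Eqs. (1) and (2), which allows continuous hills with center-dependent widths or boundary corrections [14]. Say that $G$ has *infinite rank* if the hills $G(\cdot,s')$ span an infinite-dimensional space. At finite rank, a run from a given $V_0$ can reach the intended end state for at most a finite-dimensional family of landscapes. Freedom from mollification artifacts on a continuous CV space thus requires infinite rank.

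**Result IV.** *Let $G$ be continuous, with $\bar G>0$ and infinite rank, and assume Eq. (2). For all nonrandom continuous $F$, $V_0$, and $V_\dagger$, the errors $\varepsilon_n=\operatorname{osc}(V_n-V_\dagger)$ satisfy*

$$\sum_{n\ge1}\frac{\varepsilon_n}n=\infty\qquad\text{almost surely.}\tag{23}$$

In particular, $\varepsilon_n$ is not $O(1/[\ln n\,(\ln\ln n)^{1+a}])$ for any $a>0$, even if $V_0=V_\dagger$. Result III shows that the power of $\ln n$ is optimal.

The idea is that fast convergence would make the total effect of future hills predictable. Each hill would then have to be small against all test functions built from $G$ at once, which is possible only in finite dimensions. Suppose, then, that the event $E$ on which the series converges has positive probability.

First, $\varepsilon_n\to0$ on $E$. By Kronecker's lemma, the indices with $\varepsilon_j\le1$ have density one. Each of them raises $e^{\bar V_j/\Delta T}$ by at least a constant, and no step lowers it. Thus $|\varepsilon_{n+1}-\varepsilon_n|\le Ch_{n+1}\le C/n$ whenever $\varepsilon_n\le1$. For $a<1/2$, every late passage of $\varepsilon_n$ from below $a$ to above $2a$ then adds at least $ca^2$ to the series. There are only finitely many such passages and $\liminf\varepsilon_n=0$, so $\varepsilon_n\to0$. In particular $E\subset B$.

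Let $q_\dagger=q[V_\dagger]$ and $\mu_n(f)=\sum_{j\le n}h_jf(s_j)$. On $E$ we have $\sum_jh_j\|q_{j-1}-q_\dagger\|_\infty<\infty$. For each bounded $f$, Eq. (5) then gives, almost surely on $E$,

$$\mu_n(f)=\tau_n\int fq_\dagger+O(1).\tag{24}$$

Taking $f=\bar G$ and using Eq. (3) shows that $\tau_n=c_0\ln n+O(1)$, where $c_0=\Delta T/\int\bar Gq_\dagger$ is nonrandom.

Let $\mathcal R$ be the span of the functions $G(y,\cdot)-G(y',\cdot)$ with $y,y'\in S$. It is infinite dimensional, since row rank equals column rank. For $f\in\mathcal R$, the number $\mu_n(f)$ is a fixed combination of differences of values of $V_n-V_0$. On $E$ it therefore tends to a *nonrandom* limit $\mu_\dagger(f)$. Equation (24) then forces $\int fq_\dagger=0$.

Choose $R$ and $C_1$ so that the event

$$E'=E\cap\Big\{\zeta=\infty,\ \ \sum_jh_j\|q_{j-1}-q_\dagger\|_\infty\le C_1,\ \ \sup_{n\ge1}|\tau_n-c_0\ln n|\le C_1\Big\}$$

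has positive probability. For the rest of this proof, constants are nonrandom and independent of $f$ and $m$.

Fix $f\in\mathcal R$ with $\|f\|_1=1$, and truncate it to $f_j=f\,\mathbf 1_{|f|\le Lj}$. Summing pointwise in $s$ gives

$$\sum_j\|f_{j+1}-f_j\|_1\le1,\qquad\sum_j\int_{|f|>Lj}ds\le\frac1L,\qquad\sum_j\frac{\|f_j\|_2^2}{j^2}\le2L.$$

Condition on $\mathcal F_m$ with $m\ge1$. The second bound shows that $f(s_j)=f_j(s_j)$ for all $m<j\le\zeta$, except with probability $C/L$. The first and third bounds, Eq. (5), and Doob's inequality control the partial sums of $\sum_{j>m}\eta_j(f_j)$. For a large fixed $L$, then, with conditional probability at least $3/4$ no truncation occurs and those partial sums are bounded by $C$. When this happens together with $E'$,

$$\Big|\mu_\dagger(f)-\mu_m(f)-\sum_{j>m}h_j\int f_jq_\dagger\Big|\le C.$$

The numbers $\int f_jq_\dagger$ vanish for large $j$ and have total variation at most $\|q_\dagger\|_\infty$. Summation by parts therefore allows $h_j$ to be replaced by $c_0\ln[j/(j-1)]$, giving

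$$\Big|\mu_\dagger(f)-\mu_m(f)-c_0\sum_{j>m}\ln\frac j{j-1}\int f_jq_\dagger\Big|\le C.\tag{25}$$

The only random quantity in Eq. (25) is $\mu_m(f)$, which is known at time $m$. On the event that Eq. (25) fails, we must thus have $\mathbb P(E'\mid\mathcal F_m)\le1/4$. Lévy's zero–one law says that this probability tends to 1 almost surely on $E'$. Consequently Eq. (25) holds on $E'$ for all $m$ beyond a random time *that does not depend on $f$*.

Apply this to a countable, uniformly dense subset of $\{f\in\mathcal R:\|f\|_1=1\}$, and subtract the inequalities for $m$ and $m-1$. The result is $h_m|f(s_m)|\le C$ for all these $f$. By Eq. (3), almost surely on $E'$,

$$\Lambda(s_m)\le Cm\ \text{ for all large }m,\qquad\Lambda(s):=\sup_{f\in\mathcal R,\ \|f\|_1=1}|f(s)|.\tag{26}$$

The conditional density of $s_m$ is bounded below on $E'$. The conditional Borel–Cantelli lemma therefore gives $\sum_m\int_{\Lambda>Cm}ds<\infty$, that is, $I=\int\Lambda\,ds<\infty$.

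An argument of Grothendieck [15] now bounds the dimension of $\mathcal R$. Let $g_1,\dots,g_N\in\mathcal R$ be orthonormal for $\int_{\Lambda>0}gg'/\Lambda$, which is a finite inner product because $|g|\le\Lambda\|g\|_1$. By Cauchy–Schwarz, every unit combination $g$ of them has $\|g\|_1\le\sqrt I$, so $|g|\le\sqrt I\,\Lambda$. Maximizing over combinations at each point gives $\sum_lg_l^2\le I\Lambda^2$. Dividing by $\Lambda$ and integrating gives $N\le I^2$. This contradicts infinite rank and proves Result IV.

Global tempering, also introduced in Ref. [4], does not escape these conclusions. Suppose that $h_n=h\,\omega[\tilde V_{n-1}]e^{-\bar V_{n-1}/\Delta T}$, with $\ln\omega$ Lipschitz on bounded sets in the uniform norm. Equation (3) and the proof of Eq. (5) below then hold with $\alpha=1/T$, and so do Eqs. (9), (20), and (23). The constant in Eq. (21) becomes $2T/e$. The first hill, however, need no longer be the tallest.

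It remains to prove the noise estimate (5). The method is the Poisson-equation decomposition of stochastic approximation [16], with bounds kept in $L^1$ so that they apply to the truncations above. For $j\le\zeta$, let $P_j$ be the transition operator under $V_{j-1}$, and set

$$\phi_j(x)=h\,e^{-V_{j-1}(\xi(x))/\Delta T}\Big[f_j(\xi(x))-\int f_jq_{j-1}\Big].$$

Then $\eta_j(f_j)=\phi_j(x_j)$, and $\phi_j$ has mean zero under the invariant law of $P_j$. Put $\gamma_j=b_j(b_j+\|f_{j+1}-f_j\|_1)$. In $L^1(\Pi)$, Eq. (3) gives $\|\phi_j\|\le Cb_j$ and, for $j<\zeta$, $\|\phi_{j+1}-\phi_j\|\le C\gamma_j$.

By Eq. (2), $P_j$ maps $L^1$ boundedly into the bounded functions and contracts oscillations by the factor $1-1/C_R$. Hence $\psi_j=\sum_{l\ge1}P_j^l\phi_j$ is bounded by $Cb_j$ and solves $(1-P_j)\psi_j=P_j\phi_j$. It follows that

$$D_j=\big[\phi_j(x_j)+\psi_j(x_j)-\psi_j(x_{j-1})\big]\mathbf 1_{j\le\zeta}\tag{27}$$

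is a martingale difference with the bound stated in Eq. (5).

For $j<\zeta$,

$$(1-P_{j+1})(\psi_{j+1}-\psi_j)=P_{j+1}(\phi_{j+1}-\phi_j)+(P_{j+1}-P_j)(\phi_j+\psi_j).\tag{28}$$

The right side is bounded by $C\gamma_j$, by Eq. (2). Contraction of oscillations gives $\operatorname{osc}(\psi_{j+1}-\psi_j)\le C\gamma_j$. Subtract from each $\psi_j$ its value at a fixed state. This leaves $D_j$ unchanged and turns the oscillation bounds into uniform bounds. The sum of $\eta_j(f_j)-D_j=\psi_j(x_{j-1})-\psi_j(x_j)$ over $m<j\le\min(n,\zeta)$ now telescopes. It leaves two boundary terms of size $Cb_m$ and a remainder of size $C\sum_{j>m}\gamma_j\le Cb_m$, which proves Eq. (5).

To verify Eq. (2), consider overdamped Langevin dynamics on a compact connected manifold without boundary, run for a fixed time between depositions. Let the potential and $V_0\circ\xi$ be Lipschitz, and let the functions $G(\xi(\cdot),s)$ be uniformly Lipschitz. With total potential $U$, the generator is $Te^{U/T}\nabla\cdot(e^{-U/T}\nabla)$. At a fixed time, the heat kernel of such a divergence-form operator has positive upper and lower bounds that depend on $U$ only through $\operatorname{osc}U$ [17]. This is the first half of Eq. (2), and it implies the second half for $a\ge1$.

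For $a\le1$, the Girsanov density between the dynamics under $V$ and $V'$ differs from 1 by $O(a)$ in $L^2$. The two kernels over half a deposition interval thus differ by $O(a)$ in $L^2$ of the final point, uniformly in the initial point. Reversibility gives the same bound with the two points exchanged. The Chapman–Kolmogorov equation and Cauchy–Schwarz then give the second half of Eq. (2).

In summary, under Eq. (2) the infinite rank that frees WTMetaD from mollification artifacts also holds its bias to logarithmic convergence at best. In the periodic examples, the slow part of the random error is made of the earliest hills. Results I–III apply on the event $B$, which is part of the standing assumption of Ref. [4] and is shown here to have probability tending to one for small hills. Samplers with rejections, such as Metropolis chains, do not satisfy Eq. (2). A bias stored on a fixed grid has finite rank and is not covered, and no lower bound is claimed for estimators that reweight the trajectory [18]. Finally, the statements are asymptotic, so they are compatible with the $n^{-1/2}$ decay seen over finite runs [2]. For an exactly stored bias with hills of infinite rank, they show that this decay must eventually end.

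---

[1] A. Laio and M. Parrinello, Proc. Natl. Acad. Sci. U.S.A. **99**, 12562 (2002).

[2] A. Barducci, G. Bussi, and M. Parrinello, Phys. Rev. Lett. **100**, 020603 (2008).

[3] G. Bussi and A. Laio, Nat. Rev. Phys. **2**, 200 (2020).

[4] J. F. Dama, M. Parrinello, and G. A. Voth, Phys. Rev. Lett. **112**, 240602 (2014).

[5] G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, J. Stat. Phys. **171**, 220 (2018).

[6] A. Badanin and O. Rogacheva, arXiv:2609.01934; arXiv:2611.36619.

[7] P. Tiwary, J. F. Dama, and M. Parrinello, arXiv:1510.01649.

[8] B. M. Dickson, arXiv:1511.00558.

[9] G. Bussi, A. Laio, and M. Parrinello, Phys. Rev. Lett. **96**, 090601 (2006).

[10] A. Dieuleveut and F. Bach, Ann. Stat. **44**, 1363 (2016).

[11] A. Stéphanovitch and E. Aamari, arXiv:2609.15193.

[12] D. Williams, *Probability with Martingales* (Cambridge University Press, Cambridge, 1991).

[13] H. Bohr and B. Jessen, J. London Math. Soc. **7**, 274 (1932).

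[14] D. Branduardi, G. Bussi, and M. Parrinello, J. Chem. Theory Comput. **8**, 2247 (2012); M. McGovern and J. de Pablo, J. Chem. Phys. **139**, 084102 (2013).

[15] A. Grothendieck, Can. J. Math. **6**, 158 (1954).

[16] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations* (Springer, Berlin, 1990).

[17] L. Saloff-Coste, J. Differ. Geom. **36**, 417 (1992).

[18] P. Tiwary and M. Parrinello, J. Phys. Chem. B **119**, 736 (2015).
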